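# A SHARP THRESHOLD FOR THE CHARALAMBOUS–CONN PROJECTION ON RANDOM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct minimax method of Charalambous and Conn finds its search direction by projecting a gradient orthogonally to more and more constraints, never dropping any. If the projection vanishes, the point is taken to be optimal. We ask how often this verdict is right, and whether a better order of selection would help.

Let $m$ constraints be active in $R^n$, with independent normals uniform on the unit sphere, and let $m/n\to\alpha$. With probability tending to one, a feasible descent direction exists when $\alpha<2$. We prove that, in the same sense, the projection finds one if $\alpha<\alpha_*$ and vanishes if $\alpha>\alpha_*$, where

$$\frac1{\alpha_*}=\inf_\tau\ \operatorname{Lip}\big(t\mapsto \mathbf E[B_t^2;\ \tau\le t]\big).$$

Here $B$ is a Brownian motion, and $\tau$ ranges over the stopping times, with values in $[0,1]\cup\{\infty\}$, that are finite whenever $B_1>0$. We show that $1.46<\alpha_*<1.74$.

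We also consider all selection rules that know the unselected normals only through their inner products with the objective gradient and with the selected normals. None of them succeeds above $\alpha_*$. Below $\alpha_*$ the rule of Charalambous and Conn is asymptotically the best of them, both in the number of constraints used and in the slope obtained.

## 1. Introduction.

Consider the minimax problem

$$\underset{x}{\text{minimize}}\ M_f(x)=\max_i f_i(x)$$

at a point where all the $f_i$ are equal. Step 2 of the algorithm of Charalambous and Conn [3] starts from $q=e=(1,0,\dots,0)^T$. Among the vectors $(1,-\nabla f_i)$ it selects the one that makes the smallest acute angle with $q$, and it replaces $q$ by the projection of $e$ orthogonal to all the vectors selected so far. This is repeated until no acute angle remains. Nothing is ever removed from the projection.

Theorem 1 of [3] asserts that, for convex problems with a unique and strictly complementary solution, the final $q$ is zero only at that solution. A set of three points used by Wolfe [15] shows that this is false.

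*Example* 1. Let $f_i(x)=v_i^Tx+\frac12\|x\|^2$, with $v_1=(0,2)$, $v_2=(3,0)$, $v_3=(-2,1)$. At $x=0$ the functions are selected in the order $1,2,3$, and $q$ is successively proportional to $(1,0,0)$, $(2,0,1)$, $(6,2,3)$ and then zero. But the unique minimizer is $-(3,15)/26$, where $f_2$ and $f_3$ are active with multipliers $11/26$ and $15/26$. At $x=0$ the multipliers are $(-3,4,6)/7$, whereas the argument at [3, (4.61)] requires the nonpositive ones to come last.

An example does not tell us whether such a failure is rare, or whether the selection rule is to blame. To decide this we take the class that supplies three of the five test problems in [3], namely

$$f_0=F,\qquad f_i=F-\mu g_i\quad(1\le i\le m).\tag{1.1}$$

This is the minimax form [2] of minimizing $F$ subject to $g_i\ge0$. We work at a point where every $g_i$ vanishes, $\nabla F$ is a unit vector, and the $\nabla g_i$ are independent uniform unit vectors in $R^n$. We take $\mu>2$ and let $m/n\to\alpha$.

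By Wendel's theorem [14], the point is not optimal, with probability tending to one, if $\alpha<2$. We prove the following.

1. There is a sharp threshold $\alpha_*\in(1.46,1.74)$. Below it Step 2 returns a descent direction, and above it Step 2 returns zero. For $\alpha_*<\alpha<2$ the verdict of optimality is therefore almost always given and almost always wrong.
2. No selection rule in the class described in §3 has a larger threshold. Below the threshold, none uses asymptotically fewer constraints or finds a steeper direction. The limits of both quantities are given by variational formulae.
3. As $\alpha\uparrow\alpha_*$, the limiting fraction of dimensions used tends to one, but the limiting slope stays bounded away from zero.

Several lines of earlier work are relevant. The methods of Wolfe [15], Lawson and Hanson [10], and Goldfarb and Idnani [8] drop constraints and compute the exact projection. Their worst case is a separate subject [5], as is the worst-case correctness of a rule that only deletes variables [9]. The exact projection on a random cone is understood through [14] and [4], but these results say nothing about an order of selection.

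Our procedure is also a one-sided form of orthogonal matching pursuit. Tropp and Gilbert [13], Fletcher and Rangan [7], and Li, Needell and Wang [11] study the recovery of a planted sparse solution, with $o(n)$ selections. We owe to [7] the idea that the correlations with a projected residual are samples of a Brownian motion. Here there is no planted solution, the number of selections is proportional to $n$, and the rule is arbitrary.

Finally, the comparison of distribution functions is a standard tool for Brownian particles whose extreme member is removed; see [6], [1]. Tang and Tsai [12] proved that a greedy strategy is asymptotically optimal in a different control problem for such particles. In our problem the rule also controls the clock, so two rules cannot usefully be compared at equal times. The main step, Proposition 5, is a comparison in which one clock is repeatedly made to wait for the other.

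## 2. Notation.

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\bar\Phi=1-\Phi$, and $Z$ for a standard normal variable. "With high probability" means with probability tending to one as $n\to\infty$. We put

$$D=\lceil n^{3/4}\rceil,\qquad N=n-D.$$

Let $B$ be a standard Brownian motion in an arbitrary filtration, so that stopping times may be randomized. Let $\mathcal T$ be the class of stopping times $\tau$ with values in $[0,1]\cup\{\infty\}$ such that $B_1\le0$ almost surely on $\{\tau=\infty\}$. Define

$$G(t)=\mathbf E[B_t^2;\tau\le t]=\mathbf E[B_\tau^2;\tau\le t]+\int_0^t\mathbf P(\tau\le s)\,ds,\tag{2.1}$$

and let $\Lambda(\tau)$ be the Lipschitz constant of $G$ on $[0,\infty)$. Thus $\Lambda(\tau)\le L$ if and only if $\mathbf P(\tau<\infty)\le L$ and, as measures on $[0,1]$,

$$\mathbf E[B_\tau^2;\tau\in dt]\le\big(L-\mathbf P(\tau\le t)\big)\,dt.\tag{2.2}$$

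Since $\mathbf P(B_t=0)=0$, inequality (2.2) implies that $\tau$ has no atom at any finite $t>0$. Set

$$\frac1{\alpha_*}=\inf_{\tau\in\mathcal T}\Lambda(\tau),\qquad \mathcal T_\alpha=\{\tau\in\mathcal T\mid\Lambda(\tau)\le1/\alpha\}.$$

For $\alpha<\alpha_*$ set

$$\sigma(\alpha)=\inf_{\tau\in\mathcal T_\alpha}\alpha\,\mathbf P(\tau<\infty),\qquad 
\rho(\alpha)=\sup\{u\mid \text{some }\tau\in\mathcal T_\alpha\text{ has }\tau\ge u\text{ a.s.}\}.$$

Note that $\sigma(\alpha)<1$, because some $\tau\in\mathcal T$ has $\Lambda(\tau)<1/\alpha$. The bounds $1.46<\alpha_*<1.74$ are proved in §5 from these definitions alone.

## 3. The algorithm.

The data are unit vectors $c=\nabla F$ and $a_i=\nabla g_i$. We seek $p$ with $c^Tp>0$ and $a_i^Tp\le0$ for all $i$, so that $-p$ is a descent direction for $M_f$.

*Step* 0. Set $k=0$ and $A_0=\varnothing$.

*Step* 1. Put $p_k=P_kc$, where $P_k$ projects orthogonally to the $a_j$, $j\in A_k$. Call $i$ *violated* if $a_i^Tp_k>0$.

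*Step* 2. If no index is violated, set $K=k$ and stop.

*Step* 3. Choose $i_{k+1}\notin A_k$, put $A_{k+1}=A_k\cup\{i_{k+1}\}$, increase $k$ by one and go to Step 1.

For data in general position there are two outcomes. Either $K<n$, and $-p_K$ is a descent direction along which $F$ has slope $-\|p_K\|$, or $K=n$ and $p_K=0$.

A *rule* is any way of choosing $i_{k+1}$ from the following information, which we denote by $\mathcal F_k$:

- the vector $c$, the indices selected so far and their normals;
- all the numbers $a_i^Tc$ and $a_i^Ta_j$, for $1\le i\le m$ and $j\in A_k$;
- a random seed independent of the data.

The index chosen need not be violated. A rule is *greedy* if there are constants $\delta_n\to0$ such that, with high probability,

$$a_{i_{k+1}}^Tp_k\ge(1-\delta_n)\max_i a_i^Tp_k\qquad\text{for all }k<\min(K,N).\tag{3.1}$$

*Some remarks on the algorithm.* (i) Step 2 of [3], applied to (1.1) with random normals, is a greedy rule. It selects $f_0$ first, because $\|c\|<\|c-\mu a_i\|$. After that, checking orthogonality shows that

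$$q=\frac{(\|p_k\|^2,\ p_k)}{1+\|p_k\|^2},\qquad q^T(1,-\nabla f_i)=\frac{\mu\, a_i^Tp_k}{1+\|p_k\|^2}.$$

It therefore maximizes $a_i^Tp_k/(2+\mu^2-2\mu a_i^Tc)^{1/2}$ over the violated indices. Since $\max_i|a_i^Tc|\to0$ in probability, (3.1) holds. If $K=n$, the vertical step of [3] is zero as well, and the algorithm never leaves the point.

(ii) The class of rules includes the most-violated, least-index and random rules. It also includes the steepest-edge rule, which maximizes $a_i^Tp_k/\|P_ka_i\|$. The last is greedy, because Proposition 1 below gives $n\|P_ka_i\|^2=(1+o(1))(n-k)$, uniformly over $i\notin A_k$ and $k<\min(K,N)$.

(iii) Some restriction on information is necessary. Suppose that the exact projection $p^*$ of $c$ on the cone $\{p\mid a_i^Tp\le0\text{ for all }i\}$ is nonzero, and write $c-p^*=\sum_{j\in A^*}\lambda_ja_j$ with $\lambda_j>0$. If $A_k\subseteq A^*$, then $\sum_j\lambda_ja_j^Tp_k=\|p_k\|^2-\|p^*\|^2$. So some member of $A^*$ is violated until $p_k=p^*$, and a successful order always exists.

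For random normals, any given set of fewer than $n$ indices equals $A^*$ for exactly one of the $2^m$ choices of signs of the $a_i$ (cf. [4], [14]). Hence, for $\alpha<2$,

$$|A^*|/n\to\alpha/2,\qquad\|p^*\|^2\to1-\alpha/2\qquad\text{in probability}.\tag{3.2}$$

## 4. Theoretical results.

The following is assumed throughout this section.

*Assumption* 1. The vector $c$ is fixed, $a_1,\dots,a_m$ are independent and uniform on the unit sphere of $R^n$, and $m/n\to\alpha\in(0,\infty)$.

Propositions 1–3 pass from an arbitrary rule to a stopped Brownian motion. Propositions 4–6 compare the limit of a greedy rule with all of $\mathcal T$.

Put $K'=\min(K,N)$. Let $e_0=c,e_1,\dots,e_{K'}$ be the Gram–Schmidt orthonormalization of $c,a_{i_1},\dots,a_{i_{K'}}$. Let $L_k$ be the span of $e_0,\dots,e_k$, with $L_{-1}=\{0\}$. Passing from $\mathcal F_{k-1}$ to $\mathcal F_k$ reveals $a_{i_k}$, and then the coordinates of the other normals along $e_k$. By induction we obtain:

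**(I)** Given $\mathcal F_k$, the components orthogonal to $L_k$ of the $a_i$, $i\notin A_k$, have known lengths and independent uniform directions.

Define

$$d_k=\frac{p_k}{\|p_k\|^2},\qquad t_k=\|d_k\|^2=\|p_k\|^{-2},\qquad x_{i,k}=\sqrt n\,a_i^Td_k,\qquad \ell_{i,k}=\sqrt n\,\operatorname{dist}(a_i,L_{k-1}),$$

and write $\xi_k=x_{i_k,k-1}$. The vector $d_k$ is the only $d\in L_k$ with $c^Td=1$ and $a_j^Td=0$ for $j\in A_k$. Consequently

$$d_k=d_{k-1}+\lambda_ke_k,\qquad\lambda_k=-\xi_k/\ell_{i_k,k},\qquad t_k-t_{k-1}=\lambda_k^2.\tag{4.1}$$

We put $t_{-1}=0$, $\lambda_0=1$, $A_{-1}=\varnothing$ and $T=t_{K'}$. Finally, let $\tau_{i_k}=t_{k-1}$ for $1\le k\le K'$, and let $\tau_i=\infty$ for the other indices.

**PROPOSITION 1.** *For any rule there are, on an enlarged probability space, independent Brownian motions $B_1,\dots,B_m$ with the following properties. For each $s$, their increments after time $s$ are independent of all the paths up to time $s$ and all the $\tau_i\wedge s$. With high probability, for all $k\le K'$,*

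$$|\ell_{i,k}^2/(n-k)-1|\le n^{-1/4}\qquad(i\notin A_{k-1}),\tag{4.2}$$

$$|x_{i,k}-B_i(t_k)|\le2n^{-1/8}\sqrt{t_k}\qquad(i\notin A_k),\tag{4.3}$$

$$T\le2^{n^2},\qquad|B_i(t)|\le n^{1/16}\sqrt t\qquad(1\le i\le m,\ 1\le t\le2^{n^2}).\tag{4.4}$$

*Proof.* For $k\le K'$ and $i\notin A_k$ write $\sqrt n\,a_i^Te_k=\ell_{i,k}\omega_{i,k}$. Condition on $\mathcal F_{k-1}$ and $a_{i_k}$. By (I), the $\omega_{i,k}$ are then independent, and each is distributed as a coordinate of a uniform unit vector in $R^{n-k}$. For the remaining pairs $(i,k)$ with $k\le N$, let $\omega_{i,k}$ be a fresh independent variable with this law.

Let the $\chi_{i,k}$ be further independent chi variables with $n-k$ degrees of freedom, so that $\chi_{i,k}\omega_{i,k}$ is standard normal. Set

$$B_i(t_k)-B_i(t_{k-1})=\lambda_k\chi_{i,k}\omega_{i,k}.$$

Interpolate by independent Brownian bridges, and continue after $T$ by independent Brownian motions. The index $i_k$ and the length $t_k-t_{k-1}$ are determined before these increments are drawn. Given the past, the new pieces are therefore independent Brownian paths of that length. This proves the first assertion.

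For $i\notin A_{k-1}$ we have $\ell_{i,k}^2=n\prod_{l<k}(1-\omega_{i,l}^2)$. The product has the law of the squared length of the last $n-k$ coordinates of a uniform unit vector in $R^n$. Since $n-k\ge n^{3/4}$, chi-square tail bounds and a union bound give (4.2), and the same estimate for $\chi_{i,k}^2$.

By (4.1), $t_k/t_{k-1}\le1+n/\ell_{i_k,k}^2\le n$ for large $n$, so $T\le2^{n^2}$. The rest of (4.4) follows from the reflection principle on $n^2$ dyadic intervals.

It remains to prove (4.3). The difference there equals

$$\sum_{l\le k}\lambda_l(\ell_{i,l}-\chi_{i,l})\,\omega_{i,l}.$$

Fix $i$ and $j\le n^2$. Delete the terms for which $l>K'$, or $i\in A_l$, or $t_l>2^j$, or $|\ell_{i,l}-\chi_{i,l}|>2n^{-1/4}\sqrt{n-l}$. Each of these conditions is decided before $\omega_{i,l}$ is drawn. Also $\mathbf E\exp(z\omega_{i,l})\le\exp(z^2/2(n-l))$, by comparison of moments. What remains is thus a sub-Gaussian martingale with total variance parameter at most $4n^{-1/2}2^j$. Its absolute value ever exceeds $n^{-1/8}2^{j/2}$ with probability at most $2\exp(-n^{1/4}/8)$. A union bound over $i$ and $j$ gives (4.3). ∎

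On the event of Proposition 1 we have, uniformly in $1\le k\le K'$,

$$\frac{t_k}{t_{k-1}}\to1,\qquad B_{i_k}(\tau_{i_k})^2=(1+o(1))(n-k)(t_k-t_{k-1})+o(t_{k-1}).\tag{4.5}$$

The next proposition shows that the last $D$ stages cannot rescue a rule.

**PROPOSITION 2.** *For any rule, with high probability either $K=n$ or at most $3D$ indices are violated at stage $K'$.*

*Proof.* Only the case $N<K<n$ needs attention. Then $p_K=\beta p_N+v$ with $v\perp L_N$. Taking the inner product with $c$ gives $\beta>0$. If $i$ is violated at stage $N$, then $a_i^Tp_K\le0$ forces $a_i^Tv<0$. So the components in $L_N^\perp$ of all these normals lie in an open half-space.

Wendel's theorem [14] states that $s$ independent uniform directions in $R^d$ lie in an open half-space with probability $\mathbf P(\mathrm{Bin}(s-1,\frac12)<d)$. The violated set is $\mathcal F_N$-measurable, so (I) allows us to apply it with $d=D-1$. For $s>3D$ the probability tends to zero. ∎

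**PROPOSITION 3.** *For any rule there are events $\mathcal E_n$ of high probability with the following property. Choose an outcome in $\mathcal E_n$ for each of infinitely many $n$, and let $S=1$ throughout or $S=T$ throughout. Along a subsequence, $1/S\to u_0$ and $T/S\to u_1\le\infty$, and the empirical law of the pairs*

$$\big(S^{-1/2}B_i(S\,\cdot),\ \tau_i/S\big)\in C[0,\infty)\times[0,\infty]$$

*converges to the law of a Brownian motion $B$ and a stopping time $\tau\in[u_0,u_1]\cup\{\infty\}$. Moreover:*

(a) *$\mathbf P(\tau<\infty)\le1/\alpha$. If $u_1<\infty$, then $\mathbf P(\tau<\infty)=\lim K'/m$.*

(b) *Inequality (2.2) holds on $[u_0,u_1]$ with $L=1/\alpha$, and it is an equality if $S=1$.*

(c) *If $u_1<\infty$ and $K<n$ along the subsequence, then $B_{u_1}\le0$ almost surely on $\{\tau=\infty\}$.*

(d) *Let the rule be greedy and $S=1$. Then $B_\tau\ge0$ on $\{\tau<\infty\}$. If $t\in(1,u_1]$ is finite and $\mathbf P(\tau>t,\ B_t>y\sqrt t)>0$, then for some $\eta>0$,*

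$$\mathbf P\big(|\tau-t|<\eta,\ B_\tau<(y+\eta)\sqrt\tau\big)=0.$$

*Proof.* First take the deterministic scales $S=2^j$, $0\le j\le n^2$. We consider two kinds of test function of a pair $(b,\tau)$. The first is a bounded continuous functional of $b$, centred by its Wiener expectation. The second is

$$h(b|_{[0,s]},\tau\wedge s)\,\big[f(b(t)-b(s))-\mathbf Ef(\sqrt{t-s}\,Z)\big],$$

with $s<t$ rational and $h,f$ bounded and continuous. By Proposition 1 and Hoeffding's inequality, applied conditionally in the second case, each empirical average tends to zero in probability, uniformly in $j$.

By a diagonal choice we obtain events $\mathcal E_n$ on which this convergence holds for countable convergence-determining families of test functions. We also require that the averages $m^{-1}\sum_i\sup_{t\le l}B_i(t)^4$ stay bounded for each integer $l$. We include the events of Propositions 1 and 2, and (3.1) if the rule is greedy.

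The path marginals converge to Wiener measure and $[0,\infty]$ is compact, so limits exist. In any limit, $B_t-B_s$ is independent of $(B|_{[0,s]},\tau\wedge s)$. Hence $B$ is a Brownian motion, and $\tau$ a stopping time, in the right-continuous filtration that they generate. The scale $S=T$ differs from a dyadic scale by a factor in $[1,2)$, which we may suppose to converge. This proves the first assertion, and (a) is immediate.

For $t_{k-1}\le t<t_k$, exactly $k$ of the $\tau_i$ are at most $t$. Thus (4.5) shows that, for continuous $\psi\ge0$ with compact support in $[0,\infty)$,

$$\frac1m\sum_{k=1}^{K'}\psi(\tau_{i_k}/S)\,\frac{B_{i_k}(\tau_{i_k})^2}{S}\ \longrightarrow\ \int_{u_0}^{u_1}\psi(t)\Big(\frac1\alpha-\mathbf P(\tau\le t)\Big)dt.$$

Lower semicontinuity gives the inequality in (b). When $S=1$ the fourth-moment bound gives equality.

Part (c) follows from Proposition 2 and (4.3). The first statement of (d) follows from $\xi_k>0$ and (4.3).

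For the second statement, continuity of paths gives an $\eta>0$ for which the open event

$$\{\tau>t+\eta,\quad B_s>(y+2\eta)\sqrt s\ \text{ for }|s-t|\le\eta\}$$

has positive probability. So for large $n$ some pair $(B_i,\tau_i)$ belongs to it. By (3.1) and (4.3), every index $j$ with $|\tau_j-t|<\eta$ then has $B_j(\tau_j)\ge(y+\eta)\sqrt{\tau_j}$. The event in (d) is open, so its limiting probability is zero. ∎

We now change to logarithmic time. The process $Y_r=e^{-r/2}B_{e^r}$ is a stationary Ornstein–Uhlenbeck process. For a stopping time $\tau$ put

$$U_r(y)=\mathbf P(\tau>e^r,\,Y_r\le y),\qquad M_r=\mathbf P(\tau>e^r),$$

$$J_r=\mathbf E[(Y_r^+)^2;\tau>e^r]=\int_0^\infty2y\,(M_r-U_r(y))\,dy.\tag{4.6}$$

We have $U_r\le\Phi$ and $M_r-U_r\le\bar\Phi$. Define the Markov semigroup

$$Q_hU(y)=\mathbf E\,U\big(e^{h/2}y-\sqrt{e^h-1}\,Z\big).$$

Then $Q_h\Phi=\Phi$, and

$$U_{r+h}(y)\le\mathbf P(\tau>e^r,\ Y_{r+h}\le y)=Q_hU_r(y).\tag{4.7}$$

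Where (2.2) holds, $\tau$ has no atoms, so $U$ and $M$ are continuous. By Itô's formula,

$$d\,\mathbf E[(B_t^+)^2;\tau>t]=\mathbf P(\tau>t,\,B_t>0)\,dt-\mathbf E[(B_\tau^+)^2;\tau\in dt].$$

Hence $J$ is locally Lipschitz there, and almost everywhere

$$J_r'+J_r\ge1-L-U_r(0).\tag{4.8}$$

A *greedy limit* is a limit in Proposition 3 for a greedy rule, with $S=1$. From now on $U,M,J$ refer to a greedy limit, and we put

$$R=\log u_1\in[0,\infty],\qquad\theta=1-1/\alpha.$$

We consider only finite $r\in[0,R]$. By (b) and (d),

$$U_0=\Phi,\qquad J_r'+J_r=\theta-U_r(0).\tag{4.9}$$

**PROPOSITION 4.** *Let $r+\bar h\le R$. Let $W_h(y)$ be continuous on $[0,\bar h]\times\mathbb R$, and suppose that*

$$0\le W_h\le\Phi,\qquad W_{h+\delta}\le Q_\delta W_h,\qquad W_0\le U_r,\qquad W_h\le M_{r+h}.$$

*Then $W_h\le U_{r+h}$ for $0\le h\le\bar h$.*

*Proof.* Put $\Delta_h=W_h-U_{r+h}$, so that $\Delta_h\le\min(\Phi,\bar\Phi)$. If the claim is false, $e^{-h}\Delta_h(y)$ attains a positive maximum at some $(h,y)$ with $h>0$. At this point $U_{r+h}(y)<M_{r+h}$.

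By Proposition 3(d), a path stopped at a logarithmic time in $(r+h-\delta,r+h]$ has $Y\ge y+\eta$ when it is stopped, provided that $\delta$ is small. The probability that $Y$ oscillates by $\eta$ in this interval is $o(\delta)$. The inequality in (4.7) is therefore nearly an equality:

$$U_{r+h}(y)=Q_\delta U_{r+h-\delta}(y)+o(\delta).$$

It follows that

$$\Delta_h(y)\le Q_\delta\Delta_{h-\delta}(y)+o(\delta)\le e^{-\delta}\Delta_h(y)+o(\delta),$$

which is impossible for small $\delta$. ∎

**COROLLARY 4.1.** *For all $h\ge0$ and $r\le R$ we have $Q_hU_r\le U_r$.*

*Proof.* Fix $h$. The family $r\mapsto Q_hU_r$ starts from $\Phi$ and satisfies the hypotheses of Proposition 4, by (4.7) and the semigroup property. ∎

**PROPOSITION 5.** *Let $\tilde\tau\in\mathcal T$ have $\Lambda(\tilde\tau)<\infty$, and let $\tilde U,\tilde M,\tilde J$ be its functions (4.6). Fix $s_0<0$ and put*

$$\gamma=\big(\Lambda(\tilde\tau)-1/\alpha\big)^+,\qquad H_0=\tfrac12-\tilde J_{s_0}\in[0,\tfrac12].$$

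*Then there is an $r\le\min(R,-s_0)$ for which one of the following holds:*

(a) *$r=R$ and $M_R\ge\mathbf P(\tilde\tau=\infty)$;*

(b) *$U_r(0)\ge\mathbf P(\tilde\tau=\infty)$ and $J_r\le\gamma+H_0e^{s_0}$.*

*Proof.* Fix $\varepsilon>0$. We move a pair of times $(r,s)$, starting from $(0,s_0)$, and follow $H=J_r-\tilde J_s$. Two kinds of phase alternate.

- *Waiting.* The time $s$ increases and $r$ is fixed, until $H=2\varepsilon$.
- *Running.* Both times increase at unit speed, until $H=\varepsilon$.

We begin by running if $H_0\ge2\varepsilon$, and by waiting otherwise. We stop when $s=0$ or $r=R$. By uniform continuity of $J$ and $\tilde J$, there are only finitely many phases.

We claim that throughout the motion

$$U_r\ge\tilde U_s.\tag{4.10}$$

This holds at the start, because $U_0=\Phi$. It is preserved while waiting, since (4.7) and Corollary 4.1 give

$$\tilde U_{s+h}\le Q_h\tilde U_s\le Q_hU_r\le U_r.$$

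Now consider a running phase. By (4.6), the inequalities (4.10) and $H>0$ together imply $M_r>\tilde M_s$. So this strict inequality holds when the phase begins. As long as $M_r\ge\tilde M_s$, Proposition 4 applied to the family $\tilde U$ preserves (4.10). At a first moment with $M_r=\tilde M_s$ we would still have (4.10) and $H\ge\varepsilon$, which is a contradiction. This proves the claim.

While running, (4.8), (4.9) and (4.10) give

$$H'+H\le\gamma-U_r(0)+\tilde U_s(0)\le\gamma.$$

Thus $H\le\gamma+H_0e^{-(s-s_0)}$ during an initial running phase, and $H\le\max(2\varepsilon,\gamma)$ in every other phase.

If the motion ends with $r=R$, then (4.10) gives (a). Otherwise it ends with $s=0$. Because $\tilde\tau\in\mathcal T$, we have $\tilde J_0=0$ and $\tilde U_0(0)=\mathbf P(\tilde\tau=\infty)$. This gives (b), with the bound on $J_r$ replaced by $\max(2\varepsilon,\gamma+H_0e^{s_0})$. Let $\varepsilon\to0$ along a sequence for which the final $r$ converges. ∎

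Let $\zeta(h)$ be the probability that $Y$ has a zero in $[0,h]$. Then $\zeta(h)\to0$ as $h\to0$.

**PROPOSITION 6.** *For each $\kappa>0$ there is a number $j(\kappa)>0$, depending only on $\kappa$, with the following property. If $U_r(0)\ge\theta+\kappa$ and $J_r<j(\kappa)$ for some $r\le R$, then*

$$R\le r+2J_r/\kappa,\qquad M_R\ge U_r(0)-\zeta(R-r)>\theta.$$

*Proof.* A path is never stopped while it is negative. Hence $U_{r+h}(0)\ge U_r(0)-\zeta(h)$. Choose $h>0$ with $\zeta(h)\le\kappa/2$, and put $j(\kappa)=\kappa h/2$. By (4.9), $J'\le-\kappa/2$ on $[r,\min(R,r+h)]$. Since $J$ is nonnegative, $R-r\le2J_r/\kappa<h$. The bound on $M_R\ge U_R(0)$ follows. ∎

**COROLLARY 6.1.** *If $R<\infty$ and $M_R>\theta$, then along the subsequence defining the greedy limit*

$$K/n\to\alpha(1-M_R)<1,\qquad\|p_K\|^2\to e^{-R}.$$

*Moreover $e^{-R}\tau$, with the correspondingly rescaled Brownian motion, belongs to $\mathcal T_\alpha$.*

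*Proof.* By Proposition 3(a), $K'/m\to1-M_R<1/\alpha=\lim N/m$. So $K'=K<n$ eventually. Now apply Proposition 3(b) and (c). ∎

We can now prove the main result.

**THEOREM 1.** *Let Assumption 1 hold.*

(i) *If $\alpha>\alpha_*$, then for every rule, $K=n$ and $p_K=0$ with high probability.*

(ii) *If $\alpha<\alpha_*$, then for every rule and every $\varepsilon>0$, with high probability*

$$K/n\ge\sigma(\alpha)-\varepsilon,\qquad\|p_K\|^2\le\rho(\alpha)+\varepsilon.$$

(iii) *If $\alpha<\alpha_*$ and the rule is greedy, then in probability*

$$K/n\to\sigma(\alpha),\qquad\|p_K\|^2\to\rho(\alpha).$$

*Furthermore, $\alpha/2<\sigma(\alpha)<1$ and $0<\rho(\alpha)<1-\alpha/2$.*

*Proof of Theorem* 1. If one of the probabilistic assertions fails, the corresponding exceptional event meets $\mathcal E_n$ for infinitely many $n$. It therefore suffices to rule out exceptional sequences of outcomes in $\mathcal E_n$.

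An exceptional outcome for (i) or (ii) has $K<n$. Apply Proposition 3 with $S=T$. The limit $\tau$ belongs to $\mathcal T_\alpha$, and along the subsequence

$$\alpha\,\mathbf P(\tau<\infty)\le\liminf K/n,\qquad\tau\ge u_0\ge\limsup\|p_K\|^2.$$

If $\alpha>\alpha_*$, the class $\mathcal T_\alpha$ is empty, which proves (i). If $\alpha<\alpha_*$, the definitions of $\sigma$ and $\rho$ give (ii).

For (iii), take any greedy limit. Let $\tilde\tau\in\mathcal T_\alpha$ satisfy $\alpha\mathbf P(\tilde\tau<\infty)<1$, and put $\kappa=\mathbf P(\tilde\tau=\infty)-\theta>0$. Apply Proposition 5, where now $\gamma=0$. If $s_0$ is sufficiently negative, then either its case (a) holds, or Proposition 6 gives

$$R<\infty,\qquad M_R\ge\mathbf P(\tilde\tau=\infty)-\zeta(e^{s_0}/\kappa).$$

Letting $s_0\to-\infty$ and optimizing over $\tilde\tau$, we find that $R<\infty$ and $\alpha(1-M_R)\le\sigma(\alpha)<1$. Corollary 6.1 now applies, and $e^{-R}\tau\in\mathcal T_\alpha$. Hence

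$$\alpha(1-M_R)=\sigma(\alpha),\qquad e^{-R}\le\rho(\alpha).$$

Next let $\tilde\tau\in\mathcal T_\alpha$ satisfy $\tilde\tau\ge u>0$. Then $u<1$, since $\tilde\tau$ has no atom at $1$. Apply Proposition 5 with $s_0=\log u$, so that $H_0=0$. We obtain $r\le-\log u$ with either $r=R$ or $J_r=0$. In the second case $U_r(0)=M_r\ge M_R>\theta$, and Proposition 6 again gives $r=R$. Thus $e^{-R}\ge u$, and therefore $e^{-R}=\rho(\alpha)>0$. Every greedy limit has the same two values, which proves the convergence.

Finally, let $\tau$ denote the rescaled greedy limit. It satisfies (2.2) with equality on $[\rho(\alpha),1]$, so $G(1)=(1-\rho(\alpha))/\alpha$. Since $\mathbf P(\tau<1)>0$, the strong Markov property gives $\mathbf P(\tau<1,\,B_1<0)>0$. Consequently $G(1)>\frac12$ and $\mathbf P(\tau<\infty)>\frac12$. These are the remaining inequalities. ∎

By remark (i) of §3, part (iii) applies to the method of [3]. Comparison with (3.2) shows that, at every ratio $\alpha<\alpha_*$, this method uses more constraints than the exact projection and obtains a smaller slope. Our second theorem describes the approach to the threshold.

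**THEOREM 2.** *We have $\sigma(\alpha)\to1$ as $\alpha\uparrow\alpha_*$, whereas $\inf_{\alpha<\alpha_*}\rho(\alpha)>0$.*

*Proof.* The function $\sigma$ is nondecreasing. Suppose that $\sigma<1-\delta$ on $(0,\alpha_*)$ for some $\delta>0$. Choose $\alpha'<\alpha_*<\alpha$ so close together that

$$1/\alpha'-1/\alpha<\min\{\delta/4,\ j(\delta/4)/2\}.$$

Take $\tilde\tau\in\mathcal T_{\alpha'}$ with $\alpha'\mathbf P(\tilde\tau<\infty)<1-\delta$, and take a greedy limit for the ratio $\alpha$. Since $\alpha'<2$, we have $\mathbf P(\tilde\tau=\infty)\ge\theta+\delta/4$. Propositions 5 and 6, with $s_0$ sufficiently negative, give $R<\infty$ and $M_R>\theta$. By Corollary 6.1 the class $\mathcal T_\alpha$ is nonempty, contrary to $\alpha>\alpha_*$.

The function $\rho$ is nonincreasing, so for the second assertion we may assume $1.46\le\alpha<\alpha_*$. Let $\tau$ be the rescaled greedy limit. Then $\mathbf P(\tau>t)\ge1-1/\alpha>0.3$, and for $t<1$,

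$$\frac1\alpha-\mathbf P(\tau\le t)\ \ge\ \mathbf P(\tau>t,\,B_1>0)\ \ge\ 0.15-\mathbf E\Big|\Phi\Big(\frac{B_t}{\sqrt{1-t}}\Big)-\frac12\Big|.$$

The right side is at least $0.1$ for $t\le t_*$, where $t_*>0$ is an absolute constant. Suppose that $l=\log(t_*/\rho(\alpha))$ is positive. Equality in (2.2), followed by the stationarity of $Y$, gives

$$0.1\,l\le\mathbf E[B_\tau^2/\tau;\ \tau\le t_*]\le\mathbf E\max_{[0,l]}Y^2\le\Big((l+1)\,\mathbf E\max_{[0,1]}Y^4\Big)^{1/2}.$$

So $l$ is bounded by an absolute constant. ∎

## 5. Examples and numerical bounds.

Each member of $\mathcal T$ gives a lower bound for $\alpha_*$, and each weighted integral of (2.1) can be used for an upper bound. We give one example of each. Only tabulated values of elementary functions and of $\Phi$ are needed.

### 5.1. A linear boundary: $\alpha_*>1.46$.

Let $\tau$ be the first $t\le1$ with $B_t=\beta(1-t)$, and let $\tau=\infty$ if there is none. Then $\tau\in\mathcal T$. By the Bachelier–Lévy formula, its density and distribution function on $(0,1]$ are

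$$f(t)=\frac{\beta}{t^{3/2}}\,\varphi\Big(\frac{\beta(1-t)}{\sqrt t}\Big),\qquad 
\mathbf P(\tau\le t)=\bar\Phi\Big(\frac{\beta(1-t)}{\sqrt t}\Big)+e^{2\beta^2}\bar\Phi\Big(\frac{\beta(1+t)}{\sqrt t}\Big).$$

From (2.1), $G'(t)=\mathbf P(\tau\le t)+\beta^2(1-t)^2f(t)$. Differentiating once more,

$$G''(t)=\frac{f(t)}{2t^2}\,\big[\beta^2(1-t)^2-2t\big]\,\big[\beta^2(1-t^2)-t\big].$$

Both brackets decrease through zero on $(0,1)$, and the first is the smaller. So $G'$ is largest either at the zero of the first bracket or at $t=1$. With $z=(2+4\beta^2)^{1/2}$, these two values are

$$\bar\Phi(\sqrt2)+e^{2\beta^2}\bar\Phi(z)+(\sqrt2+z)\varphi(\sqrt2),\qquad \tfrac12+e^{2\beta^2}\bar\Phi(2\beta).$$

For $\beta=0.9$ they are $0.6779\ldots$ and $0.6815\ldots$. Hence $\Lambda(\tau)<0.682$, and $\alpha_*>1.46$.

### 5.2. Two moments: $\alpha_*<1.74$.

Put

$$h_1(y)=\mathbf E(y+Z)^+=\varphi(y)+y\Phi(y),\qquad h_2(y)=\mathbf E\big((y+Z)^+\big)^2=\Phi(y)+yh_1(y).$$

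We first check that, with $C=0.3711$,

$$\Psi=C(1+h_2)-h_1\ge0.\tag{5.1}$$

We have $\Psi'=2Ch_1-\Phi$ and $\Psi''=2C\Phi-\varphi$. The second derivative changes sign once, from negative to positive. Since $\Psi'(-\infty)=0$ and $\Psi'(1)<0$, the minimum of $\Psi$ lies in $[1,\infty)$, where $\Psi''>0.38$.

The values $\Phi(1.1)=0.864334$ and $\varphi(1.1)=0.217852$ give $\Psi(1.1)>0.00027$ and $|\Psi'(1.1)|<0.0031$. Thus $\min\Psi>0.00027-0.0031^2/0.76>0$.

Now let $\tau\in\mathcal T$ have $\Lambda(\tau)<\infty$. On $\{\tau<1\}$ put $u=1-\tau$ and $y=B_\tau/\sqrt u$. Up to a null set, this event contains $\{B_1>0\}$. Computing the first two moments of $B_1^+$ by the strong Markov property, we get

$$\varphi(0)-\frac C2=\mathbf E\big[\sqrt u\,h_1(y)-Cu\,h_2(y);\ \tau<1\big].$$

By (5.1) and $h_2(y)\le1+y^2$, the integrand is at most

$$C\big[\sqrt u+(\sqrt u-u)(1+y^2)\big]=C\Big[w(\tau)B_\tau^2+\int_\tau^1w(t)\,dt\Big],\qquad w(t)=\frac1{\sqrt{1-t}}-1.$$

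The weight $w$ is nonnegative and has integral one. By (2.1), the expectation of the last bracket on $\{\tau<1\}$ is $\int_0^1w\,dG\le\Lambda(\tau)$. Therefore

$$\Lambda(\tau)\ge\frac{\varphi(0)}C-\frac12>0.575,$$

and $\alpha_*<1.74$.

In particular, let $m/n$ tend to any value in $[1.74,2)$, under Assumption 1. With high probability the point is not a minimax solution of (1.1), and yet the algorithm of [3] never leaves it.

## 6. Conclusions.

On isotropic random constraints, the selection rule of Charalambous and Conn is asymptotically the best in the class considered, for every $\alpha\ne\alpha_*$. It nevertheless breaks down well before descent directions cease to exist. By Theorem 2, the limiting slope gives no warning of the breakdown, although the number of constraints used does. A remedy must either drop constraints, as in [8], [10], [15], or use information beyond $\mathcal F_k$.

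Three questions remain open here. We have characterized $\alpha_*$, but have located it only within an interval. We have not treated $\alpha=\alpha_*$. And the proofs use rotational invariance, so we do not know whether the same threshold holds for other distributions of the normals.
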